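# Order-Optimal Control for Chunked Network Coding Broadcast with Any Number of Receivers and Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chunked random linear network coding limits storage and decoding effort by coding only within disjoint batches of $K$ packets. The price is an overhead: some packets reach receivers that cannot use them. We consider the broadcast of a long file to $N$ receivers over i.i.d. ON/OFF channels with a fixed ON probability. The base station sees the current channel states, and each receiver buffers $W$ consecutive batches.

We determine the overhead per batch of the optimal scheduling policy for all $N$, $K$ and $W$, up to constant factors and an additive constant. For $K\ge N\ge2$ it is of order $\sqrt{K\log N}$ with one buffer, but only of order $\sqrt N$ with two. The Least Received policy is therefore order-optimal with one buffer, while with two its overhead can exceed the optimum by an arbitrarily large factor. We also show that the best uncoded policy with unlimited buffers needs on the order of $F\log(2+N/\log F)$ slots for a file of $F\ge2$ packets.

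## I. Introduction

Software updates and stored video must often reach many wireless users at once. Since the users lose different packets, a retransmission usually helps only a few of them. Random linear network coding (RLNC) avoids this by sending linear combinations of packets. Coding over a whole file makes decoding expensive, so the file is cut into batches of $K$ packets, where $K$ is the *coding window size*. The base station must then decide, slot by slot, which batch to serve.

Skevakis and Lambadaris studied this decision for a base station that knows which receivers are connected. They proposed the *Least Received* (LR) policy and estimated the window it needs for a nearly minimal completion time [2]. They then treated its optimality for two receivers [1]. A sequel [3] states optimality for any number of receivers, a statement that we do not use. In all three papers a receiver buffers one batch. Behind them lies a wider question: what completion time can *any* policy achieve with a given decoding effort and a given amount of storage?

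In this work we answer that question for long files, disjoint batches and i.i.d. channels with a fixed ON probability. We a) *prove lower bounds on the overhead of every policy*, for $N$ receivers that buffer $W$ batches each, and b) *construct policies that match them* for all $N,K,W$, up to constant factors and an additive constant. With one buffer, channel knowledge does not improve the order of the overhead. With two, the base station can sort the slots between batches so that all receivers finish a batch almost together. The overhead per batch then stops growing once $K$ exceeds $N$.

We know of no earlier characterization of this trade-off. Swapna et al. [5] and Yang and Shroff [6] found the $\log N$ threshold for the window when batches are sent one after another. Eryilmaz et al. [4] compared coding with scheduling and expressed scheduling with channel knowledge as a dynamic program. Without advance channel knowledge, uncoded broadcast loses a factor of order $\log N$ (see [7]). Overlapping batches [15] lie outside our model.

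Our method connects batch scheduling to online vector balancing. Bansal and Spencer [8] showed that random sign vectors in $\mathbb R^N$ can be split online into two classes with imbalance $O(\sqrt N)$. See [10]–[12] for recent extensions and sharp constants. The potential in our Lemma 6 is a variant of those in [8]–[10], and the first part of Lemma 4 adapts the argument on final arrivals found in [10]. Lemma 7 uses a compactly supported density, as does [13], and Lemma 8 uses the soft-covering idea of [14]. The additional difficulties here are that the classes form an endless pipeline, that a receiver's bad luck carries over between batches, and that the gain from many classes must be found.

Section II describes the model. Section III states and proves the main theorem, Section IV draws comparisons from it, and Section V concludes.

## II. System Model

A base station sends a file of $F=BK$ packets, divided into batches $1,\dots,B$, to $N$ receivers. The channel state in slot $t$ is $S_t\in\{0,1\}^N$. Its entries are independent across slots and receivers and have mean $p\in(0,1)$. We write $q=1-p$ and $v_t=S_t-p\mathbf 1$.

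After seeing $S_t$, the base station chooses a batch $A_t$ and broadcasts one encoded packet of it. A policy may use the whole past and private randomness. As in [1], any $K$ encoded packets of a batch suffice to decode it.

The *batch ID* $h_i(t)$ of receiver $i$ is the first batch it has not decoded before slot $t$, or $B+1$ if there is none. A connected receiver stores the packet if and only if it has not decoded $A_t$ and
$$h_i(t)\le A_t<h_i(t)+W .$$
We call this range the receiver's *buffer range*. The model of [1]–[3] is the case $W=1$, and $K=1$ is scheduling without coding. The completion time $T$ is the slot in which the last receiver finishes.

## III. The Optimal Overhead

### A. Formulation and main result

The system is a Markov Decision Process. Its state consists of the stored packet counts and the channel state, its action is a batch, and each slot costs one. Let $T_B^*$ be the least expected completion time for $B$ batches. Running two policies in succession shows that $T_B^*$ is subadditive. Hence the *optimal overhead per batch*
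$$\Delta(N,K,W)=\lim_{B\to\infty}\Big(\frac{pT_B^*}{B}-K\Big)=\inf_B\Big(\frac{pT_B^*}{B}-K\Big)\ge0 \tag{1}$$
exists. The best throughput is $pK/(K+\Delta)$.

Throughout, $c,C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and depend only on $p$. Logarithms are natural. Scalar operations and inequalities act on vectors coordinatewise. Define
$$\psi(K,n)=\sqrt{K\log(1+n/K)},\qquad \Gamma(K,n)=1+\psi(K,n)+\log(1+n/K).$$

**THEOREM 1.** *Fix $p\in(0,1)$. For all $N,K\ge1$,*
$$1+\Delta(N,K,1)\asymp1+\sqrt{K\log N}+\log N .$$
*For all $N,K\ge1$ and $W\ge2$,*
$$1+\Delta(N,K,W)\asymp\Gamma(K,N/\Lambda),\qquad \Lambda=\min\{W^2,\ \log(W+K/N)\}.$$

In particular, $1+\Delta\asymp1+\sqrt{N/\Lambda}$ when $K\ge N$ and $W\ge2$.

The function $\psi$ increases in both arguments, $Kn/(K+n)\le\psi(K,n)^2\le n$, and $\Gamma(K,Cn)\lesssim\Gamma(K,n)$. We also use three standard binomial estimates.

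- **(F1)** Suppose each receiver lacks at most $u\ge1$ packets of a batch and is able to store them. Sending this batch until all have decoded it takes at most $(u+C\sqrt{u\log2N}+C\log 2N)/p$ slots in expectation.
- **(F2)** $\Pr(\mathrm{Bin}(k,p)<pk-a)\ge e^{-C(1+a^2/k)}$ for $0\le a\le pk/2$.
- **(F3)** For $N\ge2$, the minimum of $N$ independent $\mathrm{Bin}(k,p)$ variables has mean at most $pk-c\min\{k,\sqrt{k\log N}\}$.

Sending the batches one after another and applying (F1) gives the upper bound for $W=1$.

### B. Proof of the lower bounds

The case $N=1$ is trivial, so let $N\ge2$. Fix $\delta>\Delta$, an arbitrarily large $B$, and a policy with $p\,\mathbb ET\le B(K+\delta)$. It suffices to bound $\delta$ from below.

A slot in which nobody stores the packet is *idle*. Any other slot *belongs to* batch $A_t$. A *loss* is a pair $(t,i)$ with $t\le T$ and $S_{t,i}=1$ such that $i$ does not store the packet.

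Let $b_t$ be the $\lceil N/2\rceil$-th smallest batch ID, and put $W'=2W-2$. A non-idle slot is *regular* if $|A_t-b_t|\le W'$ and *irregular* otherwise. The sequence $b_t$ is nondecreasing. For $t<t'$, some receiver has $h_i(t)\le b_t$ and $h_i(t')\ge b_{t'}$. Therefore
$$t'-t\ge K(b_{t'}-b_t-W). \tag{2}$$

**LEMMA 1.** *In expectation there are at most $NB\delta$ losses and at most $CB\delta$ irregular slots.*

*Proof of Lemma 1:* By Wald's identity the expected number of losses is $N(p\,\mathbb ET-BK)$.

Call a slot *spread* if $|h_i(t)-b_t|\ge W$ for some $i$. Two receivers then have disjoint buffer ranges, so a loss occurs with conditional probability at least $p^2$. The expected number of spread slots is thus at most $NB\delta/p^2$.

An irregular slot is spread. Its packet is useless to all of $\{i:h_i\le b_t\}$ or to all of $\{i:h_i\ge b_t\}$. Each set has at least $N/2$ members. Except with conditional probability $2e^{-pN/16}$, each contains at least $pN/4$ connected receivers. The expected number of irregular slots is therefore at most
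$$4B\delta/p+2e^{-pN/16}NB\delta/p^2\lesssim B\delta.\qquad\blacksquare$$

#### 1) One buffer

**LEMMA 2.** *If $W=1$ and $K\ge2$, then $\delta\gtrsim\min\{K,\sqrt{K\log N}\}$.*

*Proof of Lemma 2:* The slots with $b_t=j$ form an interval between two stopping times. By (2), its length $T_j$ is at least $K-1$. Let $R_i$ count the slots of this interval in which $i$ is connected, and let $r_j$ count the irregular slots of batch $j$. Then $K\le\min_iR_i+r_j$.

Along the interval, $R_1-\min_iR_i$ is a maximum of martingales, hence a submartingale. Comparing with its value after $K-1$ slots and using (F3),
$$K\le p\,\mathbb ET_j-c\min\{K,\sqrt{K\log N}\}+\mathbb Er_j .$$
Sum over $j$ and apply Lemma 1. ∎

#### 2) Fluctuations over many batches

Form $N'=\lfloor N/2\rfloor$ disjoint pairs of receivers. Let $u_t\in\{0,\pm1\}^{N'}$ list the differences of $S_t$ within the pairs. Its entries are independent and symmetric.

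**LEMMA 3.** *For every $W$, $\ \delta\gtrsim\min\{\sqrt N/W,\sqrt{K/W}\}$.*

*Proof of Lemma 3:* We may assume $\delta\le K$. Take an integer $H\ge10W$, let $B\ge2H$, and choose $j$ uniformly from $\{1,\dots,B-H\}$. Let $U$ be the sum of $u_t$ over the slots belonging to batches $j+1,\dots,j+H$. Each receiver stores exactly $KH$ packets in these slots, so $\|U\|_1$ is at most the number of losses in them. Hence $\mathbb E\|U\|_1\lesssim N\delta H$.

Define the *middle period* by $j+W'<b_t\le j+H-W'$, and the *end period* by $j+H-W'<b_t\le j+H+W'$. By (2), the middle period lasts at least $KH/2$ slots. Averaging over $j$, the end period has expected length at most $CWK$. Write $U=U_0+U_1+U_2+U_3$, where

- $U_0$ is the contribution made before the middle period,
- $U_1$ is the sum of *all* $u_t$ in the middle period,
- $U_2$ is the contribution made in the end period.

The remainder $U_3$ comes only from idle or irregular slots of the middle period and from later irregular slots of the chosen batches. Lemma 1 gives $\mathbb E\|U_3\|_1\lesssim N\delta H$.

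The norm of a martingale is a submartingale, and $\mathbb E|x+X|\ge\mathbb E|X|$ for symmetric $X$. Thus $\mathbb E\|U_0+U_1\|_1\gtrsim N\sqrt{KH}$.

By Bessel's inequality, each increment of $U_2$ has a conditional mean of Euclidean norm at most one. Separating these means from the martingale part gives $\mathbb E\|U_2\|_1\lesssim\sqrt N\,WK+N\sqrt{WK}$. Altogether,
$$\sqrt{KH}\lesssim\delta H+WK/\sqrt N+\sqrt{WK}.$$
Choose $H=\lceil C(W+W^2K/N)\rceil$ with $C$ large enough to absorb the last two terms. Then $\delta\gtrsim\sqrt{K/H}$. ∎

#### 3) The choices available to one batch

**LEMMA 4.** *Let $W\ge2$ and $n=N/\log(W+K/N)$. Then $1+\delta\gtrsim\min\{K,\psi(K,n)\}$.*

*Proof of Lemma 4:* Assume $\delta\le K$, and set $d=1+C\delta$ and $L_0=\lceil CWK\rceil$. By Lemma 1 and Markov's inequality, there is a batch $j$ for which, with probability at least $1/2$,

- its slots contain at most $Nd$ losses,
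- at most $d$ of its slots are irregular,
- at most $L_0$ slots have $|b_t-j|\le W'$.

Call this event $\mathcal E$.

*First part: $d\gtrsim\sqrt{\min\{K,n\}}$.* Let $s=\lfloor c_0\min\{K,n\}\rfloor$ for a small constant $c_0$. We may assume $s\ge1$. Suppose that $d\le c\sqrt s$ with $c$ small.

Stop when the receivers first hold at least $N(K-s)$ packets of batch $j$ in total. Let $x$ list the pair differences of their counts at that time, and let $\mathcal S$ be the set of later regular slots of $j$. On $\mathcal E$, this set lies within $L_0$ consecutive slots that start at a stopping time at which $x$ is known. Moreover,
$$|\mathcal S|\ge s/2,\qquad\sum_{t\in\mathcal S}\|S_t\|_1\le2Ns,\qquad\Big\|x+\sum_{t\in\mathcal S}u_t\Big\|_1\le2Nd .$$

Put $k=\lceil4s/p\rceil$. If $|\mathcal S|\ge k$, some $k$ slots satisfy the second inequality. For a fixed set of $k$ slots this has probability at most $e^{-N/2}$, by Chernoff's bound.

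Now fix a set of at least $s/2$ but fewer than $k$ slots. The third inequality forces half of the $N'$ independent coordinates to have absolute value at most $12d$. Each does so with probability at most $Cd/\sqrt s\le1/100$. The probability is therefore at most $5^{-N'}\le e^{-N/2}$.

A union bound gives $1/2\le(eL_0/k)^ke^{-N/2}$. Hence
$$N\lesssim s\log(CWK/s)\lesssim c_0\log(e/c_0)\,N ,$$
where we used $\log(CWK/\min\{K,n\})\lesssim\log(W+K/N)$. This is false for small $c_0$. The first part follows, and it proves the lemma for $n\le K$.

*Second part: $n>K$.* After enlarging $d$ by a constant factor we have $d\ge\sqrt K$. We may also assume $d\le K/8$. Let $\mathcal S$ now contain all regular slots of $j$, and put $k=\lceil(K+2d)/p\rceil$. On $\mathcal E$, some set of $k$ among the $L_0$ relevant slots has one of two properties.

- If $|\mathcal S|\ge k$, it contains at most $N(K+d)$ connections. For a fixed set this has probability at most $e^{-cN}$, by Hoeffding's inequality.
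- If $|\mathcal S|<k$, it connects every receiver at least $K-d$ times. For a fixed set this has probability at most $\exp(-Ne^{-Cd^2/K})$, by (F2).

There are at most $e^{CK\log W}$ sets. So $Ne^{-Cd^2/K}\lesssim K\log W$, which gives $d\gtrsim\psi(K,n)$. ∎

**LEMMA 5.** *For every $W$, $\ K+\delta\gtrsim\log(2+N/\log2W)$.*

*Proof of Lemma 5:* A slot is a *candidate* for $j$ if $j$ lies in some receiver's buffer range. This is known before the slot, so the channel states in successive candidate slots are i.i.d. Each slot is a candidate for at most $NW$ batches.

Put $k=\lceil4(K+\delta)/p\rceil$. With probability at least $1/2$, some fixed batch has at most $k$ slots and at most $NWk$ candidates. Its slots must reach every receiver, so
$$1/2\le(eNW)^k\exp(-Nq^k).$$
Thus $k\gtrsim\log(2+N/\log(eNW))$. The claim follows by considering $W\ge N$ and $W<N$ separately. ∎

We now combine the lemmas. For $W=1$ put $\ell=\log N$. For $W\ge2$ and $\Lambda=\log(W+K/N)$, put $\ell=\log(1+N/(K\Lambda))$. Lemmas 2, 4 and 5 give
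$$1+\delta\gtrsim\min\{K,\sqrt{K\ell}\},\qquad K+\delta\gtrsim\ell .$$
If $\ell\le K$, the first inequality is the required bound. If $\ell>K$, it gives $1+\delta\gtrsim K+\delta\gtrsim\ell$, which again suffices. In the remaining case $\Lambda=W^2$ we have $K\ge N$, and Lemma 3 gives $\delta\gtrsim\sqrt{N/\Lambda}$. This proves the lower bounds of Theorem 1.

### C. Tools for the upper bound

#### 1) Steering one batch

**LEMMA 6.** *There are constants $\rho,c_1\in(0,1)$ and $C_1$ with the following property. Split the receivers into $G$ groups of size at most $n$. Let $s\ge1$ be an integer, and let $y\in\mathbb R^N$ have Euclidean norm at most $c_1s$ on each group. From $J\ge2s\rho^{-G}$ consecutive slots, exactly $s$ can be selected online so that the error $e=\sum_{\rm selected}v_t-y$ satisfies*
$$\|e\|_\infty\le C_1\psi(s,n)$$
*with probability at least $1-e^{-s/4}$. Always $\|e\|_\infty\le2s$.*

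*Proof of Lemma 6:* Consider one group, of size $n$. We give a rule that accepts each slot with conditional probability exactly $\rho$ and *surely* meets the bound after $s$ acceptances.

Write $\psi=\psi(s,n)$ and $\lambda=\psi/s$. We may assume $\lambda\le1$, since otherwise the bound $2s$ suffices. For a large constant $A\ge30$ and $z>0$, set
$$\varphi(z)=A^2e^{-\lambda z}/z,\qquad r(z)=-\varphi'(z)=(\lambda+1/z)\varphi(z),$$
and define
$$\Phi(x)=\min_{u>\|x\|_\infty}\Big[u+\sum_{i}\big(\varphi(u-x_i)+\varphi(u+x_i)\big)\Big].$$
Then $\Phi(x)\ge\|x\|_\infty$, and $\Phi$ is 1-Lipschitz for this norm. Taking $u=\psi$ gives $\Phi(0)\le(1+2A^2)\psi$. The state $x$ starts at zero. Each accepted slot adds $w=v_t-y/s$, where $\|w\|_\infty\le2$.

Let $u$ be the minimizer at $x$, and let $z$ range over the $2n$ gaps $u\pm x_i$. Then $\sum r(z)=1$, so every gap exceeds 4. Put $g_i=r(u-x_i)-r(u+x_i)$. We have $\varphi''(z)\le2r(z)(\lambda+1/z)$, and $\varphi''(z+h)\le8e^2\varphi''(z)$ for $|h|\le2$. Keeping $u$ fixed, Taylor's formula gives
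$$\Phi(x+w)\le\Phi(x)+\langle g,w\rangle+C_2\Big(\lambda+\sum r(z)/z\Big), \tag{3}$$
with $C_2$ independent of $A$.

If $z<u/2$, the opposite gap exceeds $3z$. Since $zr(z)$ decreases, $r(z)\le\frac32|g_i|$. If also $z<1/\lambda$, then $1/z\le\sqrt{e\,r(z)}/A$. Applying Cauchy–Schwarz to these gaps and bounding the others directly,
$$\sum r(z)/z\le\lambda+2/u+3\|g\|_2/A .$$

Put $u_*=\min\{1/\lambda,5A\sqrt n\}\lesssim\psi$, and suppose first that $u>u_*$. If $u\ge1/\lambda$, then $2/u\le2\lambda$. Otherwise $u>5A\sqrt n$, and the gaps $z\ge u/2$ have total weight $\sum r(z)\le12nA^2/u^2<1/2$. Then $\|g\|_1\ge1/3$, so $2/u\le2\|g\|_2/A$. In both cases (3) yields
$$\Phi(x+w)\le\Phi(x)+\langle g,v_t\rangle+(c_1+5C_2/A)\|g\|_2+4C_2\lambda .$$

The variable $\langle g,v_t\rangle$ has mean zero, variance $pq\|g\|_2^2$ and fourth moment at most $C\|g\|_2^4$. By the Paley–Zygmund inequality applied to its negative part, it is at most $-c_2\|g\|_2$ with probability at least $\rho$, for constants $c_2,\rho\in(0,1)$. Take $c_1=c_2/2$ and $A\ge10C_2/c_2$. Accept on this event, thinned at random to probability exactly $\rho$. An acceptance then raises $\Phi$ by at most $4C_2\lambda$.

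If $u\le u_*$, accept with probability $\rho$ regardless of the slot. Since $\varphi(z)\le2u\,r(z)$, we have $\Phi(x)\le3u_*$, and the new value is at most $3u_*+2$. After $s$ acceptances, therefore,
$$\Phi\le\max\{\Phi(0),3u_*+2\}+4C_2\lambda s\lesssim\psi .$$

With $G$ groups, select a slot and update the states only when all groups accept it. The groups decide independently, so this has conditional probability $\rho^G$. By Chernoff's bound, $s$ selections are reached within $J$ slots except with probability $e^{-s/4}$. To obtain exactly $s$, stop after $s$ selections, and force selection when the remaining slots are only just enough. ∎

#### 2) Filling many batches at once

We first construct an ideal channel for one receiver. It always delivers enough packets, although each of its steps is close to a Bernoulli trial in mean square.

**LEMMA 7.** *Let $K\ge1$, $n\ge1$ and $\Gamma=\Gamma(K,n)$. There are $m\le K/p+C\Gamma$ and random bits $X_1,\dots,X_m$ such that, surely,*
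$$\sum X_t\ge K,\qquad\Big|\sum X_t-pm\Big|\lesssim\Gamma .$$
*The biases $\gamma_t=\Pr(X_t=1\mid X_1,\dots,X_{t-1})-p$ satisfy*
$$\mathbb E\gamma_t=0,\qquad\mathbb E\gamma_t^2\le1/n,\qquad\mathbb E\gamma_t^4\lesssim\Gamma^{-4}.$$

*Proof of Lemma 7:* Let $r=C_3\Gamma$ and $m=\lceil(K+C_4r)/p\rceil$. Choose $C_4\ge4$ so that $2r/m\le\min\{p,q\}/2$. The constant $C_3\ge4$ is fixed below. For $|p_0-p|\le2r/m$, put
$$w(k)=\min\{1,(2-|k-p_0m|/r)_+\}.$$
Weight the law of $m$ independent Bernoulli($p_0$) bits by $w(\sum X_t)^4$, and divide by the normalizing constant $Z_0$. The sum lies within $2r$ of $p_0m$. By continuity, some $p_0$ makes its mean exactly $pm$. This gives both sure bounds. The bits are exchangeable, so $\mathbb E\gamma_t=0$.

Let $Y\sim\mathrm{Bin}(m-1,p_0)$ and $\bar w=\max\{w(k),w(k+1)\}$. The first $m-1$ bits sum to $k$ with probability at most $\Pr(Y=k)\bar w^4/Z_0$. Given this sum, the conditional mean of $X_m$ minus $p_0$ is
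$$\frac{p_0(1-p_0)\,[w(k+1)^4-w(k)^4]}{p_0w(k+1)^4+(1-p_0)w(k)^4}.$$
This is at most $C/(r\bar w)$ in absolute value, and it vanishes when $w(k)=w(k+1)$. For $j=2,4$ it follows that
$$\mathbb E\gamma_m^j\lesssim r^{-j}\,\Pr\big(w(Y)\ne w(Y+1)\big)/Z_0\lesssim r^{-j}e^{-r^2/(2m)}.$$
In the last step, if $r\le\sqrt m$, the numerator is at most $Cr/\sqrt m$ and $Z_0\gtrsim r/\sqrt m$. If $r>\sqrt m$, then $Z_0\gtrsim1$ and Hoeffding's inequality applies. These constants do not depend on $C_3$.

For large $C_3$ we have $e^{-r^2/(2m)}\le K/(K+n)$ and $r^2\ge C_3^2Kn/(K+n)$. Hence $\mathbb E\gamma_m^2\le1/n$. Finally, exchangeability gives $\gamma_t=\mathbb E[\gamma_m\mid X_1,\dots,X_{t-1}]$, so Jensen's inequality covers all $t$. ∎

When many batches are available, the real channel can imitate independent copies of this ideal one.

**LEMMA 8.** *There is a constant $\varepsilon_0>0$ such that the following holds for all $M\ge C$ and $K_1\ge1$. Put $n=\max\{1,N/(\varepsilon_0\log M)\}$ and $\Gamma=\Gamma(K_1,n)$. For some $m\le K_1/p+C\Gamma$, one can distribute $Mm$ consecutive slots online, $m$ to each of $M$ batches, so that the sum of $v_t$ in batch $a$ is $z_a+y_a$, where:*

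*a) the entries $z_{a,i}$ are independent and centered, with $|z_{a,i}|\lesssim\Gamma$ and $pm+z_{a,i}\ge K_1$;*

*b) $\Pr(y_a\ne0)\lesssim mM^{-1/8}$;*

*c) $y_a=y_a'+y_a''$, where $\|y_a'\|_2\lesssim mM^{-1/50}$ surely and $\mathbb E|y_{a,i}''|^3\lesssim(\sqrt m+m/\Gamma)^3M^{-1/20}$.*

*Proof of Lemma 8:* In an ideal system, give every pair $(a,i)$ an independent sequence from Lemma 7. Let $z_{a,i}$ be its sum minus $pm$, so that a) holds. Reveal the sequences in $m$ rounds. Each round visits the batches in a uniformly random order, one per slot, and reveals the next vector $\tilde S$ of the visited batch.

Let $\mu$ be the law of $S_t$. Norms of functions below refer to $\mu$. Consider a slot with $k$ batches still unvisited in its round. If $\gamma_a$ is the current bias vector of batch $a$, its next vector has density
$$f_a(x)=\prod_i\Big(1+\gamma_{a,i}\frac{x_i-p}{pq}\Big).$$
Thus $\tilde S$ has conditional density $Z=k^{-1}\sum f_a$, the sum running over the unvisited batches.

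The $f_a$ are independent, and $\mathbb Ef_a(x)=1$ for each $x$. Also $\|f_a\|_4^4\le\prod_i(1+C\gamma_{a,i}^2)$. Since $N\,\mathbb E\gamma_{a,i}^2\le\varepsilon_0\log M$,
$$\mathbb E\|Z-1\|_2^2\le M^{C\varepsilon_0}/k,\qquad\mathbb E\|f_a\|_4^{200}\le M^{C\varepsilon_0}.$$
Call the slot *good* if
$$k\ge\sqrt M,\qquad\|Z-1\|_2\le M^{-1/8},\qquad\max_a\|f_a\|_4\le M^{1/100},$$
and *bad* otherwise. This is known before the slot. For small $\varepsilon_0$, Markov's inequality shows that the expected fraction of bad slots in a round is at most $3M^{-1/5}$.

The base station runs the ideal system alongside the real one. In a bad slot it generates the ideal step independently of $S_t$. In a good slot it sets $\tilde S=S_t$ with probability $\min\{1,Z(S_t)\}$. Otherwise it draws $\tilde S$ from the law proportional to $(Z-1)_+\mu$, which we call a *mismatch*. It then visits $a$ with probability $f_a(\tilde S)/(kZ(\tilde S))$. In every slot it transmits the visited batch.

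This preserves the law of the ideal system exactly, and $y_a$ is the sum of $S_t-\tilde S$ over the slots of $a$. A mismatch has conditional probability $\nu=\int(Z-1)_+d\mu\le M^{-1/8}$. Let $G_a\le m$ count the bad or mismatched slots of $a$. By symmetry $\mathbb EG_a\lesssim mM^{-1/8}$, which proves b).

For c), let $y_a'$ be the sum of the conditional mean increments of $y_a$ in good slots. Such a mean vanishes if $\nu=0$ or if $a$ has already been visited. Otherwise, with $h=f_a(1-1/Z)_+/k$ and $v=x-p\mathbf 1$, it equals
$$\frac{\|h\|_1}{\nu}\int(1-Z)_+v\,d\mu-\int hv\,d\mu .$$
Both $(1-Z)_+$ and $(1-1/Z)_+$ take values in $[0,1]$ and have integral at most $\nu$. Hölder's inequality gives
$$\|h\|_1\le\|f_a\|_4\,\nu^{3/4}/k,\qquad\|h\|_2\le\|f_a\|_4\,\nu^{1/4}/k .$$
By Bessel's inequality, the mean increment has Euclidean norm at most $2\|f_a\|_4\nu^{1/4}/k$. Summing over all slots,
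$$\|y_a'\|_2\lesssim mM^{1/100-1/32}\log M\lesssim mM^{-1/50}.$$

The remainder $y_{a,i}''$ has two parts. The first is $-\sum\gamma_{a,i}$ over the bad slots of $a$. By Hölder's inequality with exponents 12 and 4, its $L^3$ norm is at most $CmM^{-1/60}/\Gamma$. The second is a martingale. Its squared increments sum to at most $C(G_a+mM^{-1/2})$, because a conditional mean in a good slot is at most $1/k$ in each coordinate. Burkholder's inequality bounds its third absolute moment by $Cm^{3/2}M^{-1/8}$. ∎

#### 3) Trimming a target

Lemma 6 needs targets of bounded norm. To *trim $y\in\mathbb R^N$ at radius $R$*, set $\tau=0$ if $\|y\|_2\le R$. Otherwise choose $\tau$ with $\|(|y|-\tau)_+\|_2=R/2$. We call $\tau$ the *level* and $\bar y=\mathrm{sign}(y)(|y|-\tau)_+$ the *result*. Clearly $\|\bar y\|_2\le R$ and $\|y-\bar y\|_\infty\le\tau$.

**LEMMA 9.**

*a) Either $\tau=0$ or $\tau\ge R/(2\sqrt N)$.*

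*b) $\|\bar y\|_3^3+\frac34R^2\tau\le\|y\|_3^3$.*

*c) If $y=y'+y''$ and $\|y'\|_2\le R/4$, then $\tau\le x+6R^{-2}\|(|y''|-x)_+\|_3^3$ for every $x\ge0$.*

*Proof of Lemma 9:* Part a) is the triangle inequality. The derivative of $\|(|y|-u)_+\|_3^3$ in $u$ is $-3\|(|y|-u)_+\|_2^2$, which is at most $-3R^2/4$ for $u<\tau$. This gives b). For c), note that $\|(|y''|-u)_+\|_2\ge R/4$ for $u<\tau$, and integrate the corresponding derivative from $x$ to $\tau$. ∎

### D. Proof of the upper bound

#### 1) The policy

The policy steers the old batches and passes the unselected slots to the next ones. A receiver that was often disconnected thus borrows from future batches, and we must keep this debt small.

Divide the batches into blocks of $M\le W/2$. Choose integers $s$ and $J\ge2s/\rho$ and a number $\theta\ge0$, and put $R=c_1s/2$. In frame $j$, block $j$ is *old* and block $j+1$ is *new*. A frame has three steps.

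1. **Filling.** Apply Lemma 8 to the old batches, with some $K_1$. This step may be omitted, in which case $K_1=m=0$ and $y_a=z_a=0$.
2. **Steering.** For each old batch $a$, spend $J$ slots. Select $s$ of them for $a$ by Lemma 6, with $G=1$ and a target $x_a$ defined below. Call the error $e_a$. Pass the other slots to the new batches, assigning each successive $M$ passed slots by an independent uniform permutation.
3. **Repair.** Send each old batch until everyone has decoded it.

An initial frame 0 only passes the usual number of slots to block 1. Slots passed in the last frame are unused. All earlier blocks are decoded when a frame starts, so the buffer restriction never causes a loss.

To define the targets, let $d_a$ be $y_a$ plus the sum of $v_t$ over the slots passed to $a$ in the previous frame. Put
$$D_j=\sum_ad_a,\qquad w_a=d_a-D_j/M .$$
Trim $w_a$ at radius $R$, with level $\tau_a$ and result $\bar w_a$.

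Let $\zeta_j$ be $\sum_ay_a$ plus the sum of all $v_t$ in Step 2 of frame $j-1$ (in all of frame 0 if $j=1$). The vectors $\zeta_j$ are independent. They are centered, because $\sum_ay_a$ is the sum of $v_t$ over Step 1 minus $\sum_az_a$. Starting from $P_0=0$, define the debt
$$Q_j=(P_{j-1}-\zeta_j-\theta)_+ .$$
Trim $Q_j$ at radius $MR$, with level $\kappa_j$ and result $P_j$. The targets are
$$x_a=P_j/M-\bar w_a .$$
They satisfy $\|x_a\|_2\le2R=c_1s$, as Lemma 6 requires.

#### 2) Cost of the policy

Put $E_j=\sum_a(\tau_a+\|e_a\|_\infty)$ and $E_0=0$. Since $\sum_aw_a=0$, we have $\sum_a(x_a+e_a)\le P_j+E_j$. Every slot of Step 2 is either selected or passed, so
$$D_j\ge\zeta_j-P_{j-1}-E_{j-1}\ge-Q_j-\theta-E_{j-1}.$$
Moreover $d_a+x_a+e_a=(D_j+P_j)/M+(w_a-\bar w_a)+e_a$. Before the repair, every receiver has therefore been connected in at least $K_1+pJ-u_a$ slots given to batch $a$, where
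$$u_a=\frac{\kappa_j+\theta+E_{j-1}}M+\tau_a+\|e_a\|_\infty . \tag{4}$$

Write $\langle\cdot\rangle$ for the upper limit of the average expectation over frames and batches. We always choose $K_1+pJ\ge K$. By (F1),
$$\Delta\le p(m+J)-K+C\big\langle(u_a+\log2N)\,\mathbf 1\{u_a>K_1+pJ-K\}\big\rangle . \tag{5}$$

To bound $\kappa_j$, suppose that $\eta_j$ is a centered function of $\zeta_j$ with
$$\eta_j\ge-\zeta_j-\theta,\qquad\mathbb E|\eta_{j,i}|^k\le\alpha_k\quad(k=2,3).$$
For $\theta=0$ we take $\eta_j=-\zeta_j$. For $x\ge0$,
$$(x+\eta)_+^3\le x^3+3x^2\eta+3x\eta^2+|\eta|^3 .$$
Since $\|P_{j-1}\|_1\le\sqrt N MR$, Lemma 9b gives
$$\mathbb E\|P_j\|_3^3+\tfrac34(MR)^2\,\mathbb E\kappa_j\le\mathbb E\|P_{j-1}\|_3^3+3\alpha_2\sqrt NMR+N\alpha_3 .$$
Summing over frames,
$$\langle\kappa_j\rangle\lesssim\frac{\alpha_2\sqrt N}{MR}+\frac{N\alpha_3}{(MR)^2}. \tag{6}$$

Finally, let $w_a^{\circ}$ be the part of $w_a$ that comes from passed slots. Given the channel states of these slots, the random permutations make each coordinate of $w_a^\circ$ a sum of at most $J$ independent centered terms in $[-1,1]$. Thus
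$$\Pr(|w^{\circ}_{a,i}|>x)\le2e^{-x^2/(2J)}. \tag{7}$$

#### 3) Choice of the parameters

Put $L=\log W$ and $\beta=1/1000$. "Large" means larger than a suitable constant.

**Case 1: for every $W\ge2$, $\ \Delta\lesssim\Gamma(K,N)$.**

If $K\le C\log2N$, sending the batches one after another gives $\Delta\lesssim\log2N\lesssim\Gamma(K,N)$.

Otherwise omit the filling, and take $M=1$, $J=\lceil K/p\rceil$ and $s=\lfloor\rho K/2\rfloor$. Then $\tau_a=0$ and $R\asymp K$. Both $\mathbb E\|e_a\|_\infty$ and $\log2N$ are at most $C\psi(K,N)$.

If $K\ge N$, take $\theta=0$. Then $\alpha_k\lesssim K^{k/2}$, and (6) gives $\langle\kappa_j\rangle\lesssim\sqrt N$.

If $K<N$, take $\theta=C\psi(K,N)$ with $C$ large. Put $h=(-\zeta_j-\theta/2)_+$ and $\eta_j=h-\mathbb Eh$. Hoeffding's inequality gives $\mathbb Eh\le\theta/2$ and $\alpha_k\lesssim K^{k/2}K/N$. So $\eta_j$ is admissible, and (6) gives $\langle\kappa_j\rangle\lesssim\sqrt K$.

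In both situations, (4) and (5) prove the claim.

**Case 2: if $K/N$ is large, then $\Delta\lesssim1+\sqrt{N/\Lambda_2}$, where $\Lambda_2=\min\{W^2,\log(K/N)\}$.**

By Case 1 we may assume that $\Lambda_2$ is large. For a small $c$, put
$$G=\min\{N,\lfloor c\Lambda_2\rfloor\},\qquad M=\lceil\sqrt G\rceil\le W/2,\qquad\sigma=C_1\sqrt{2N/G}.$$
Omit the filling, and take $\theta=0$, $J=\lceil(K+2\sigma)/p\rceil$ and $s=\lfloor\rho K/4\rfloor$.

We steer each batch twice within its $J$ slots. The first pass uses $\lceil2s/\rho\rceil$ slots and the target $x_a$. Unless Lemma 6 fails, its error $e'$ has $\|e'\|_2\le C_1N$. The second pass uses $G$ nearly equal groups and the target $-e'$, or zero after a failure. It selects $s'=\lceil C_1N/c_1\rceil$ out of $\lceil2s'\rho^{-G}\rceil\le K/4$ slots. All other slots are passed.

The analysis above is unchanged when $e_a$ denotes the combined error. Without a failure $\|e_a\|_\infty\le\sigma$, and the failure bounds of Lemma 6 give $\mathbb E\|e_a\|_\infty\lesssim\sigma$. By (7) and Lemma 9b, $\mathbb E\tau_a\lesssim N/\sqrt K\lesssim\sigma$. With $\alpha_k\lesssim(MK)^{k/2}$, (6) gives $\langle\kappa_j\rangle\lesssim\sqrt N\lesssim M\sigma$. Thus $\langle u_a\rangle\lesssim\sigma$.

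It remains to control the term $\log2N$ in (5). The event $u_a>2\sigma$ requires $\kappa_j>0$, or else a nonzero $\tau_{a'}$ or a failure in frame $j-1$ or $j$. By Lemma 9a, and because $R/\sqrt N\gtrsim M\log2N$,
$$\log(2N)\big[\Pr(\kappa_j>0)+M\Pr(\tau_{a'}>0)\big]\lesssim\mathbb E\kappa_j/M+\mathbb E\tau_{a'} .$$
Failures contribute at most $CM\log(2N)e^{-cN}\lesssim1$. Hence $\Delta\lesssim\sigma$.

**Case 3: if $W$ is large and $\max\{K,N\}\le W^{1/16}$, then $\Delta\lesssim\Gamma(K,N/L)$.**

No steering is needed here. Apply Lemma 8 with $M=W$ and $K_1=K$, and then repair. Only batches with $y_a\ne0$ need repair. Since $m\lesssim K+\log2N\lesssim W^{1/16}$, the expected repair time per batch is at most
$$CmW^{-1/8}(K+\log2N)\lesssim1 .$$
So $W$ batches are completed in at most $W(K+C\,\Gamma(K,N/L))/p$ expected slots.

**Case 4: if $W$ is large and $K\le NW^\beta$, then $\Delta\lesssim\Gamma(K,N/L)$.**

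If $K\le N/L^2$, then $\log(1+N/K)\le2\log(1+N/(KL))$, and Case 1 suffices. In view of Case 3 we may therefore assume
$$N/L^2\le K\le NW^\beta,\qquad N\ge W^{1/20}.$$
Use all three steps, with
$$M=\lfloor W/2\rfloor,\quad s=\lceil NW^{-\beta}\rceil,\quad J=\lceil2s/\rho\rceil,\quad K_1=K-\lfloor pJ\rfloor,\quad\theta=0 .$$
Then $K_1\ge K/2$ and $R\asymp NW^{-\beta}$. In Lemma 8 we have
$$\Gamma\asymp\Gamma(K,N/L),\qquad\sqrt N/L\lesssim\Gamma\lesssim\sqrt N,\qquad m\lesssim NW^\beta .$$
Also $p(m+J)-K\lesssim\Gamma$. We show that every other term in (4) and (5) is $O(\sqrt N/L)$ on average.

- We have $\mathbb E\|e_a\|_\infty\lesssim\psi(s,N)\lesssim\sqrt{NW^{-\beta}L}$. Also $\log2N\lesssim\sqrt N/L$, because $L\lesssim\log N$.
- Each coordinate of $\zeta_j$ combines three sums of independent centered variables. Its $L^3$ norm is at most $C\sqrt{M(J+m+\Gamma^2)}\lesssim\sqrt{MNW^\beta}$. By (6), $\langle\kappa_j\rangle/M\lesssim\sqrt N\,W^{4\beta-1}$.
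- The part of $w_a$ that comes from the vectors $y'$ has Euclidean norm at most $CNW^{\beta-1/50}\le R/4$. The part from the vectors $y''$ has third moments at most $CN^{3/2}W^{-1/25}$ in each coordinate. By (7), so does $(|w_a^\circ|-\sqrt N/L)_+$. Lemma 9c gives $\mathbb E\tau_a\lesssim\sqrt N/L+\sqrt N\,W^{2\beta-1/25}$.

This proves Case 4.

These cases cover all parameters with $W\ge2$. If $W$ is bounded, so is $\Lambda$, and Case 1 applies. If $W$ is large and $K\ge NW^\beta$, then $\Lambda\lesssim\Lambda_2$, and Case 2 applies. Otherwise $\Lambda\lesssim L$, and Case 4 applies. Theorem 1 is proved. ∎

## IV. Comparisons

### A. The Least Received policy

LR sends the batch with the smallest ID among the connected receivers. No receiver ever stores a packet ahead of its own ID, so LR behaves identically for every $W$. Its overhead is thus at least $\Delta(N,K,1)$. It also serves the oldest unfinished batch whenever a receiver lacking that batch is connected, so (F1) bounds its overhead from above.

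For $N\ge2$ and $W\le2$, Lemma 3 gives $\Delta\gtrsim1$. The additive constant in Theorem 1 can then be dropped.

**COROLLARY 1.** *For $N\ge2$, the overhead per batch of LR is of order $\sqrt{K\log N}+\log N$, which is order-optimal for $W=1$. For $W\ge2$ and $K\ge N$, it is at least $c\sqrt{(K/N)\log N}$ times the optimal overhead.*

### B. The minimum coding window size

In the spirit of [2], let $K_\epsilon(N,W)$ be the least $K$ with $\Delta\le\epsilon K$. This is the smallest window whose completion time, in the long-file limit, is within a factor $1+\epsilon$ of coding over the whole file.

**COROLLARY 2.** *For $N\ge2$ and $0<\epsilon\le1$,*
$$K_\epsilon(N,1)\asymp\frac{\log N}{\epsilon^2},\qquad K_\epsilon(N,2)\asymp\frac{\log(1+\epsilon\sqrt N)}{\epsilon^2}.$$

*Proof of Corollary 2:* Up to constants, the two conditions are $\log N\le\epsilon^2K$ and $\log(1+N/K)\le\epsilon^2K$. In the second, put $x=\epsilon^2K$ and $y=\epsilon^2N$. The positive solution of $x=\log(1+y/x)$ is of order $\log(1+\sqrt y)$. ∎

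For a fixed number of receivers, the second buffer thus reduces the required window from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

### C. Scheduling without coding

**COROLLARY 3.** *With channel knowledge and unlimited buffers, the optimal uncoded policy delivers $F\ge2$ packets in expected time of order $F\log(2+N/\log F)$.*

*Proof of Corollary 3:* Here $K=1$ and $W=B=F$. By (1), $pT_F^*\ge F(1+\Delta(N,1,F))$, and Theorem 1 gives the lower bound. If $F$ is large and $N\le F^{1/16}$, Case 3 gives the upper bound. Otherwise $\log2N\lesssim\log(2+N/\log F)$, and sending the packets one after another suffices. ∎

Coding over the whole file takes time of order $F+\log N$. For $F\ge\log N$, its gain over the best scheduler is therefore of order $\log(2+N/\log F)$. The gain is logarithmic in $N$ for files of polynomial length, and bounded for files of exponential length.

## V. Conclusions

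We considered chunked RLNC broadcast of long files over i.i.d. ON/OFF channels whose current state is known at the base station. For a fixed ON probability, we determined the optimal overhead per batch for every number of receivers, window size and buffer size, up to constant factors and an additive constant. The largest change occurs between one buffer and two. Further buffers act like a division of the number of receivers by $\Lambda$, which grows at most logarithmically.

Our policies were designed for the proof. Their constants are large, and we have not evaluated them experimentally. The sharp constants, their dependence on $p$, and channels with memory or unequal ON probabilities remain open.
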